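# Prices vs. Quantities: Robust Regulation from Aggregate Data

Claude

*Autonomous unpublished manuscript*

**Abstract.** A regulator observes the total harm that a good causes under laissez faire, but not who causes it. She chooses among all deterministic nonlinear tax schedules to maximize worst-case welfare. I solve this problem for preferences of any dimension, assuming that the population contains a least price-responsive agent at each level of consumption. If these agents have proportional demand curves and come in all sizes, the optimal policy is a uniform tax, whatever the distribution of preferences. This reverses the conclusion of Kang (2026), whose regulator knows the unweighted mean of marginal harm and imposes a ceiling. Under the same assumptions, when both statistics are known, thresholds determine whether a tax, a ceiling, or a progressive tariff is optimal. Finally, in a two-parameter demand family with moderate harm, a regulator who has only market-level data and reoptimizes after each observation converges to Diamond's (1973) corrective tax.

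*JEL classification:* D81, D82, H23, Q58

*Keywords:* corrective taxation, aggregate data, multidimensional screening, selection uncertainty, robustness

## 1 Introduction

Regulators often know how much harm an activity causes long before they know who causes it. Air monitors record what traffic emits, but not which cars emit it. Hospital and police records reveal the social cost of drinking, but say little about whether the most harmful drinkers respond to prices. A standard policy in both cases is an excise tax at a single rate.

Theory gives this practice limited support. By the least-cost theorem of Baumol and Oates (1971), a uniform tax achieves any given reduction in harm as cheaply as possible. That theorem requires every unit to be equally harmful. Otherwise, the right policy depends on *selection*, the relation between an agent's preferences and the harm he causes per unit. Kang (2026) asks what a regulator should do when selection is unknown. He shows that a quantity ceiling maximizes worst-case welfare among all nonlinear schedules.

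Kang's regulator knows the unweighted mean of marginal harm, which an inspection of randomly chosen cars would estimate. An air monitor reveals the total, in which each agent's marginal harm is weighted by his consumption. When selection is unknown, neither number determines the other. This paper solves the problem of a regulator who knows the total.

The first main result is a least-cost theorem for unknown selection. I assume that there is a *reference family* of agents, one at each level of laissez-faire consumption, whose demand is least responsive to price. For any guaranteed reduction in harm, one explicit schedule is then at least as efficient as every other, agent by agent. If the reference agents have proportional demand curves and come in all sizes, this schedule is a uniform tax. If sizes lie in a compact interval, the first units are exempt.

Driving illustrates the argument. To guarantee that harm falls by a tenth, the regulator must make everyone drive a tenth less, since any group could be the source. A tax that moves the least responsive drivers by a tenth moves the others too far. One might expect her to relieve those others with discounts or notches fitted to the distribution of preferences. But any option that attracts a responsive driver also attracts an unresponsive driver with the same marginal valuation there. Such relief therefore breaks the guarantee.

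The second main result locates the boundary between prices and quantities. With proportional reference demands of all sizes, a regulator who knows both the total and the mean uses a tax, a ceiling, or a progressive tariff. If all agents are equally responsive and a ban is not the best tax, a uniform tax is optimal exactly when marginal harm and consumption are not positively correlated.

The third main result concerns learning. Suppose that agents differ in size and in one elasticity parameter, and that the regulator has only market-level data. After any history of uniform taxes, no schedule guarantees more than uniform taxes do. If harm is moderate, her successive worst-case optimal taxes rise to the uniform tax that she would choose if she knew selection. After $t$ observations, her loss relative to that tax is at most $1/t!$ times the initial harm.

The first result extends, under the conditions in Section 4, to positive externalities and to several goods. Throughout, schedules are deterministic and totals are measured exactly.

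### 1.1 Related Literature

The closest work is Kang (2026). I take from it the model of selection uncertainty, the class of instruments, and the observation that the worst case concentrates the externality on a small group. There, incentive constraints can be relaxed and the problem solved pointwise. Here they bind, and the main work is to solve the resulting multidimensional screening problem. Kang obtains uniform prices when the direction of selection is known. Theorem 1 needs no such knowledge, but restricts demand in a way that he does not. Theorem 3 addresses his closing question about information acquisition.

The comparison of instruments goes back to Weitzman (1974), and Kaplow and Shavell (2002) make the case for nonlinear taxes. Worst-case analyses with other sources of uncertainty include Hill (2024) on abatement costs, Koh and Sanguanmoo (2024) on learning about new technologies, and Mishra, Patil, and Pavan (2026) on procurement and monopoly. With known selection, Diamond (1973) derives the best uniform tax. Knittel and Sandler (2018) and Jacobsen et al. (2020) measure the cost of imperfect targeting.

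Screening with one quantity and several preference parameters is studied by Laffont, Maskin, and Rochet (1987) and by Deneckere and Severinov (2017). The idea of matching each type with a boundary type who has the same marginal valuation comes from that literature. To my knowledge, the dominance property in Lemma 1 is new. The result for several goods resembles the separation theorem of Carroll (2017), although here the joint distribution of preferences is known.

Finally, Baumol and Oates (1971) propose adjusting a tax by trial and error. Cui, Fazel, and Du (2024) and Cesa-Bianchi, Colomboni, and Kasy (2025) design algorithms that experiment deliberately. An ambiguity-averse decision maker who does not experiment can remain at a poor action forever (Battigalli et al., 2015). Theorem 3 gives conditions under which this does not happen. Its proof uses the Markov–Krein theory of moments (Karlin and Studden, 1966), and I prove the version that I need.

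## 2 Framework

This section sets out the regulator's problem for a negative externality and introduces the schedules that solve it.

### 2.1 Model

A unit mass of agents consume a good produced at constant marginal cost. An agent of privately known type $\theta\in\Theta$ who consumes $q\ge0$ obtains *surplus* $v(q,\theta)$, his utility less production cost and before taxes.

Each $v(\cdot,\theta)$ is continuous, strictly concave, zero at zero, and continuously differentiable on $(0,\infty)$. It is maximized at the laissez-faire quantity $x(\theta)>0$, which I call the agent's *size*. Sizes lie in an interval $I$, which is either $(0,\infty)$ or $[\underline x,\overline x]\subset(0,\infty)$. Demand under a uniform tax $\tau$ is $D(\tau,\theta)$.

A type is identified with its surplus function, so the dimension of $\Theta$ is unrestricted. The topology is that of uniform convergence on bounded sets, in which $x(\cdot)$ is continuous. Types have a Borel distribution $F$, under which $Q_0=\mathbb E[x(\theta)]$ and $S_0=\mathbb E[v(x(\theta),\theta)]$ are finite.

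Each unit consumed by type $\theta$ causes expected harm $m(\theta)\ge0$, which does not affect his choice. The regulator posts a tax schedule $T:[0,\infty)\to\mathbb R\cup\{+\infty\}$ that is not identically infinite. A measurable allocation $q(\cdot)$ is *implementable* if, for some $T$, each $q(\theta)$ maximizes $v(\cdot,\theta)-T$. Given a set $\mathcal M$ of possible functions $m$, the regulator solves

$$
\sup_{q\text{ implementable}}\Big\{\mathbb E[v(q(\theta),\theta)]-\sup_{m\in\mathcal M}\mathbb E[m(\theta)q(\theta)]\Big\}.
$$

In Kang (2026), she knows $F$ and the mean $\mu=\mathbb E[m]$. I consider three other benchmarks.

1. **Known total.** She knows $F$ and the laissez-faire harm $E_0=\mathbb E[m(\theta)x(\theta)]>0$.
2. **Known total and mean.** She also knows $\mu>0$.
3. **Market data.** She knows the market demand curve and the total harm under each past tax, but not $F$. Section 3.3 gives the details.

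In each case, everything consistent with her knowledge is considered possible. The following assumption is maintained.

**Assumption 1.** For each $x\in I$, the support of $F$ contains a *reference type* of size $x$, with surplus $V(q,x)$ and marginal surplus $g(q,x)$, such that:

- (i) $g$ is continuous on $(0,\infty)\times I$ and strictly increasing in $x$;
- (ii) for all $\theta$ and $x$, the sign of $g(q,x)-v_q(q,\theta)$ is nonincreasing in $q$.

Thus a reference demand curve is steeper than any demand curve that it crosses. Other demand curves may cross one another freely.

The reference family is *proportional* if $V(q,x)=x\varphi(q/x)$ for some $\varphi$. Reference demand is then $x\,d(\tau)$, where $d$ is the inverse of $\varphi'$ and $d(\tau)=0$ for $\tau\ge\varphi'(0+)$.

A *target* is a continuous nondecreasing function $y:I\to[0,\infty)$ such that $y(x)<x$ implies $y(x')<x'$ for all $x'>x$. It specifies how much an agent of size $x$ may consume. Let $X(s)=\inf\{x\in I:y(x)\ge s\}$, with $\inf\emptyset=\infty$. The *envelope schedule* for $y$ is $T^y(q)=\int_0^q\tau^y(s)\,ds$, where

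$$
\tau^y(s)=\begin{cases}
0,& s\le\inf y,\\
[g(s,X(s))]_+,& s>\inf y\text{ and }X(s)<\infty,\\
+\infty,&\text{otherwise.}
\end{cases}
$$

Each unit is taxed at its value to the reference agent whose target ends there.

**Lemma 1.** *Let $y$ be a target.*

- *(a) Under $T^y$, every type has a largest optimal choice $q^y(\theta)$, and $q^y(\theta)\le\min\{x(\theta),y(x(\theta))\}$.*
- *(b) Let $q$ be implementable, with $q(\theta)\le y(x(\theta))$ almost everywhere. Then, for almost every $\theta$, $v(q(\theta),\theta)\le v(q^y(\theta),\theta)$, with equality only if $q(\theta)=q^y(\theta)$.*
- *(c) For affine targets $y(x)=\alpha+\lambda x$, the surplus $S(\alpha,\lambda)=\mathbb E[v(q^y(\theta),\theta)]$ is upper semicontinuous in $(\alpha,\lambda)$.*

The proof is in Appendix A.1. Part (b) is the key step. It compares $T^y$ with arbitrary schedules, including those under which agents jump between distant quantities, and it does not require $T^y$ to be convex.

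### 2.2 Discussion of Assumptions

**Information about harm.** The two statistics are related by $E_0=\mu Q_0+\operatorname{Cov}(m,x)$. To recover $\mu$ from aggregate harm and consumption, the regulator would need to know this covariance, which is information about selection.

**Reference types.** Assumption 1 holds in the following cases, provided that the reference types are in the support of $F$.

- Demand is $(x-\beta\tau)_+$ with $\beta\ge\underline\beta>0$. The reference types have slope $\underline\beta$.
- Demand is $x\,d(\tau)^\kappa$ with $\kappa\ge1$. The reference types have $\kappa=1$. This allows heterogeneous constant elasticities over any bounded range of prices.
- More generally, $D(\tau,\theta)/d(\tau)$ is nonincreasing in $\tau$ for every $\theta$.

The last two families are proportional. They describe a lower bound on elasticities that does not depend on size and is approached at every size. The mass of agents near the bound may be arbitrarily small.

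**Instruments.** As in Kang (2026), payments depend only on an agent's own current consumption. This excludes lotteries and quotas based on past consumption.

## 3 Main Results

I take the three benchmarks in turn. A ban is counted as a prohibitive uniform tax.

### 3.1 Known Total

Write $T^\lambda$ and $q^\lambda$ for the envelope schedule and allocation of the target $y(x)=\lambda x$.

**Theorem 1.** *Under Assumption 1 and the known-total benchmark:*

- *(a) For each $\lambda\in[0,1]$, $T^\lambda$ guarantees that harm is at most $\lambda E_0$. It gives almost every agent at least as much surplus as any other schedule with this guarantee.*
- *(b) Some $T^\lambda$ with $\lambda\in[0,1]$ is optimal, and every optimal allocation equals some $q^\lambda$ almost everywhere.*
- *(c) Suppose that the reference family is proportional. If $I=(0,\infty)$, then $q^\lambda$ is implemented by the uniform tax $\varphi'(\lambda)$. If $I=[\underline x,\overline x]$, it is implemented by the same tax with the first $\lambda\underline x$ units exempt.*

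The regulator knows the whole distribution of preferences, but she uses it only to choose the number $\lambda$. The shape of the schedule is determined by the reference family. With linear demand, for example, the marginal tax on the relevant range is $(1/\lambda-1)s/\underline\beta$.

A ceiling fails because the harm may come from agents whom it does not constrain. When $I=(0,\infty)$, any ceiling short of a ban sacrifices surplus and guarantees no reduction in harm. A proportional reduction protects against every possible source.

*Proof.* As $m$ ranges over $\mathcal M$, the function $mx/E_0$ ranges over all probability densities with respect to $F$. Hence

$$
\sup_{m\in\mathcal M}\mathbb E[mq]=E_0\operatorname*{ess\,sup}_\theta\frac{q(\theta)}{x(\theta)}.\tag{1}
$$

An allocation therefore guarantees harm of at most $\lambda E_0$ if and only if $q\le\lambda x$ almost everywhere. Part (a) follows from Lemma 1(a) and (b).

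For (b), take an implementable $q$ and let $\lambda$ be the essential supremum in (1). If $\lambda>1$, laissez faire is strictly better. If $\lambda\le1$, the value of $q$ is at most $S(0,\lambda)-\lambda E_0$, and strictly less unless $q=q^\lambda$ almost everywhere. The allocation $q^\lambda$ guarantees this bound. By Lemma 1(c), the bound attains a maximum on $[0,1]$.

For (c), the case $\lambda=0$ is a ban. If $\lambda>0$, then $X(s)=s/\lambda$ on the range of the target, so the marginal tax there is $g(s,s/\lambda)=\varphi'(\lambda)$. When $I$ is compact, the prohibition above $\lambda\overline x$ can be replaced by the same tax. Indeed, Assumption 1 gives $v_q(s,\theta)\le\varphi'(s/x(\theta))<\varphi'(\lambda)$ for $\lambda x(\theta)<s\le x(\theta)$, so nobody buys those units. ∎

In the uniform case, let $Q(\tau)$ be market demand. If $Q$ and $d$ are differentiable, an interior optimum satisfies $\tau Q'(\tau)=E_0d'(\tau)$. When $Q'(\tau)\ne0$, this reads

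$$
\tau=\frac{E_0\,d(\tau)}{Q(\tau)}\times\frac{\text{reference elasticity}}{\text{market elasticity}}.
$$

The first factor is worst-case harm per unit. If the market elasticity is $0.3$ and the least responsive agents have elasticity $0.1$, a small externality should be taxed at about a third of its average cost per unit.

### 3.2 Known Total and Mean

The next benchmark gives the regulator Kang's statistic as well. Define

$$
W^\tau=\max_{\lambda\in[0,1]}\{S(0,\lambda)-\lambda E_0\},\qquad
W^c=\max_{\alpha\ge0}\{S(\alpha,0)-\alpha\mu\}.
$$

These are the values of the best tax given the total and the best ceiling given the mean. Let $\alpha^*$ be that ceiling, and let $m^*(\theta)=[v_q(\alpha^*,\theta)]_+$ when $\alpha^*>0$.

Say that *responsiveness is bounded* if, for some $K\ge1$ and every $\theta$, $D(\tau,\theta)/d(\tau)^K$ is nondecreasing on $[0,\varphi'(0+))$. No agent is then more than $K$ times as elastic as the reference types.

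**Theorem 2.** *Suppose that Assumption 1 holds with a proportional reference family and $I=(0,\infty)$, and that the regulator knows both $E_0$ and $\mu$.*

- *(a) The envelope schedule of some target $\alpha+\lambda x$, with $\alpha\ge0$ and $\lambda\in[0,1]$, is optimal. It is a uniform tax if $\alpha=0$ and a ceiling if $\lambda=0$. Otherwise, its marginal tax is zero up to $\alpha/(1-\lambda)$ and then rises, equaling $\varphi'\big(\lambda s/(s-\alpha)\big)$ at quantity $s$.*
- *(b) A uniform tax is optimal if and only if $\mu\ge\overline\mu(E_0)$, for the threshold defined in (3). The threshold is finite if $W^\tau>0$ and responsiveness is bounded.*
- *(c) A ceiling is optimal if and only if $E_0\ge\overline E(\mu)$, for the threshold defined in (3). If $\alpha^*>0$, then $\overline E\le\mathbb E[m^*x]$.*
- *(d) If all agents are reference types, $W^\tau>0$, and $\alpha^*>0$, then $\overline\mu=E_0/Q_0$ and $\overline E=\mathbb E[m^*x]$.*

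The ratio $E_0/\mu$ is average size, weighted by marginal harm. When it is large, harm must involve heavy consumers, and a ceiling reaches them. When it is small, harm must involve light consumers, and a tax is needed.

In part (d), a tax is optimal exactly when $\operatorname{Cov}(m,x)\le0$. Kang's sufficient condition for a tax restricts the covariance of $m$ with every bounded monotone function of type. In this setting, a single measurable covariance is necessary and sufficient.

*Proof.* Fix an implementable $q$, and define

$$
\psi(\mu',E')=\sup\{\mathbb E[mq]:m\ge0,\ \mathbb E[m]=\mu',\ \mathbb E[mx]=E'\}.
$$

Sizes have full support in $(0,\infty)$, so the constraints are feasible for all $\mu',E'>0$. The function $\psi$ is nonnegative, concave, and positively homogeneous on this open quadrant.

We may discard $q$ unless $\psi(\mu,E_0)<\infty$, in which case concavity makes $\psi$ finite everywhere. A supergradient $(\alpha,\lambda)$ at $(\mu,E_0)$ then satisfies $\psi(\mu',E')\le\alpha\mu'+\lambda E'$, with equality at $(\mu,E_0)$. Taking $m$ to be an arbitrary indicator function shows that $q\le\alpha+\lambda x$ almost everywhere. Since $q\ge0$, this forces $\alpha,\lambda\ge0$.

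If $\lambda\ge1$, laissez faire is at least as good as $q$. Otherwise, Lemma 1(b) bounds the surplus of $q$ by $S(\alpha,\lambda)$. Conversely, by Lemma 1(a), the envelope schedule limits harm to $\alpha\mu+\lambda E_0$. The regulator's value is therefore

$$
\max_{\alpha\ge0,\ \lambda\in[0,1]}\{S(\alpha,\lambda)-\alpha\mu-\lambda E_0\}.\tag{2}
$$

The maximum exists because $S$ is bounded and upper semicontinuous. A maximizer with $\lambda=1$ has $\alpha=0$. Substituting $X(s)=(s-\alpha)/\lambda$ gives (a).

Next, a uniform tax and a ceiling give the reference type of size $x$ the quantities $\lambda x$ and $\min\{x,\alpha\}$. Both allocations are continuous in $\theta$, so any almost-everywhere affine majorant also majorizes these quantities. Evaluating it at $x=E_0/\mu$ shows that the worst-case harms are exactly $\lambda E_0$ and $\min\{E_0,\alpha\mu\}$. A ceiling with worst-case harm $E_0$ is strictly worse than laissez faire.

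Hence a tax is optimal if and only if (2) equals $W^\tau$, and a ceiling is optimal if and only if (2) equals $W^c$. These conditions are $\mu\ge\overline\mu$ and $E_0\ge\overline E$, where

$$
\overline\mu=\sup_{\alpha>0,\,\lambda}\frac{S(\alpha,\lambda)-\lambda E_0-W^\tau}{\alpha},\qquad
\overline E=\sup_{\lambda>0,\,\alpha}\frac{S(\alpha,\lambda)-\alpha\mu-W^c}{\lambda}.\tag{3}
$$

Appendix A.2 bounds and evaluates these thresholds. ∎

### 3.3 Market Data

Each tax that the regulator imposes yields a new observation of total harm. I now follow this process.

Types are pairs $(x,\kappa)\in(0,\infty)\times[1,K]$, where $K>1$, with demand $x\,d(\tau)^\kappa$. Surplus is $x\varphi_\kappa(q/x)$, where $\varphi_\kappa(0)=0$ and $\varphi_\kappa'(r)=\varphi'(r^{1/\kappa})$. Index uniform taxes by $\sigma=-\log d(\tau)\in[0,\infty]$, so that demand is $xe^{-\kappa\sigma}$.

Let the measures $G$ and $P$ on $[1,K]$ record how laissez-faire consumption and harm are distributed over $\kappa$. Under the tax $\sigma$, surplus and harm are

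$$
B(\sigma)=\int\varphi_\kappa(e^{-\kappa\sigma})\,dG,\qquad h_P(\sigma)=\int e^{-\kappa\sigma}\,dP.
$$

The regulator knows market demand, and hence $G$, which has a positive density. She considers possible every population of mass at most one that generates $G$, with the remaining agents not consuming. She also allows every $m$, and hence every $P\ll G$, that matches her observations of total harm.

Let $P^\circ$ be the true harm measure, with mass $E_0$, and let $W=B-h_{P^\circ}$. Say that *harm is moderate* if $W(\sigma)<W(0)$ for all $\sigma\in[1/K,\infty]$. In words, a tax that cuts some agent's consumption by the fraction $1-1/e\approx63\%$ or more is worse than no tax.

**Theorem 3.** *Under the market-data benchmark with this demand family:*

- *(a) After any finite history of uniform taxes, every schedule has worst-case welfare no greater than that of some uniform tax.*
- *(b) Suppose that harm is moderate. Let $\sigma_0=0$, and let $\sigma_{t+1}$ be any uniform tax that maximizes worst-case welfare given the harm observed at $\sigma_0,\dots,\sigma_t$. Then $\sigma_t$ and $W(\sigma_t)$ are strictly increasing, $\sigma_t$ converges to the smallest maximizer $\sigma^D$ of $W$, and*

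$$
W(\sigma^D)-W(\sigma_t)\le E_0\frac{(K\sigma^D)^t}{t!}\le\frac{E_0}{t!}.
$$

The limiting tax satisfies $\tau=\mathbb E[m\,D_\tau]/\mathbb E[D_\tau]$, which is Diamond's formula. The regulator approaches it without observing any individual and without valuing information. Each observation turns out better than her worst case. This shows that the sources of harm are more responsive than she feared, which makes a further increase safe.

The next lemma makes this precise. It and part (a) are proved in Appendices A.3 and A.4.

**Lemma 2.** *Given observations at $0=\sigma_0<\dots<\sigma_t$, there is a finitely supported measure $P_t$ that matches them and has two properties.*

- *(i) Worst-case harm equals $h_{P_t}(\sigma)$ for every $\sigma\ge\sigma_t$.*
- *(ii) For any other nonnegative measure $P$ on $[1,K]$ that matches them, $\Delta=h_{P_t}-h_P$ satisfies $\Delta>0$ and $\Delta'>0$ on $(\sigma_t,1/K)$.*

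*Proof of Theorem 3(b).* Let $W_t=B-h_{P_t}$. The function $B$ is continuously differentiable, with $B'(0)=0$. I show by induction that

$$
\sigma_0<\dots<\sigma_t<1/K,\qquad W(\sigma)<W(\sigma_t)\ \text{ for }0\le\sigma<\sigma_t,\qquad W_t'(\sigma_t)>0.
$$

These claims hold at $t=0$. Suppose that they hold at $t$.

Worst-case welfare never exceeds $W$. It equals $W_t$ on $[\sigma_t,\infty]$, and $W_t(\sigma_t)=W(\sigma_t)$. Hence a maximizer exists, and every maximizer satisfies $\sigma_{t+1}>\sigma_t$ and

$$
W(\sigma_{t+1})\ge W_t(\sigma_{t+1})>W(\sigma_t)\ge W(0).
$$

Moderate harm gives $\sigma_{t+1}<1/K$, so $W_t'(\sigma_{t+1})=0$.

Because $P^\circ$ has no atoms, it differs from $P_t$. By Lemma 2, $W-W_t$ is strictly increasing on $[\sigma_t,\sigma_{t+1}]$. As $\sigma_{t+1}$ maximizes $W_t$ there, $W(\sigma)<W(\sigma_{t+1})$ for all $\sigma<\sigma_{t+1}$.

The harm observed at $\sigma_{t+1}$ is strictly below $h_{P_t}(\sigma_{t+1})$. Thus $P_{t+1}$ differs from $P_t$, although it matches the earlier observations. Applying Lemma 2 with $P=P_{t+1}$ gives $W_{t+1}'(\sigma_{t+1})>W_t'(\sigma_{t+1})=0$. This completes the induction, and also shows that $\sigma_t<\sigma^D<1/K$ for all $t$.

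For the rate, let $\Delta=h_{P_t}-h_{P^\circ}$. Then

$$
W(\sigma_{t+1})\ge W_t(\sigma_{t+1})\ge W_t(\sigma^D)=W(\sigma^D)-\Delta(\sigma^D).
$$

The function $\Delta$ vanishes at $\sigma_0,\dots,\sigma_t$. Both measures have mass $E_0$, so $|\Delta^{(t+1)}|\le E_0K^{t+1}$ on $[0,\infty)$. The remainder formula for polynomial interpolation gives $\Delta(\sigma^D)\le E_0(K\sigma^D)^{t+1}/(t+1)!$. The bound at $t=0$ is immediate. Finally, $\lim_t\sigma_t$ maximizes $W$ and is at most $\sigma^D$, so it equals $\sigma^D$. ∎

### 3.4 Discussion of Main Results

The optimal instrument follows the form of the regulator's data. Suppose that she knows $F$ and the single statistic $\mathbb E[m\,w(x)]$, where $w$ is positive, continuous, and nondecreasing, and $w(x)/x$ is nonincreasing. The proof of Theorem 1(a) shows that every schedule is dominated by the envelope schedule of some target $\lambda w$.

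Taking $w=1$ gives Kang's ceiling. Taking $w=\min\{x,k\}$, which corresponds to total harm observed under a ceiling $k$, gives a schedule that again has a ceiling. Taking $w=x$, which corresponds to total harm observed in a free market, gives the schedules of Theorem 1.

Private information is costly here. If sizes were observable, a regulator who knew the total would assign $\lambda x(\theta)$ to every agent. By Lemma 1, this allocation is implementable only if it coincides with $q^\lambda$ almost everywhere. That fails whenever a positive mass of agents respond more strongly to $T^\lambda$ than the reference types do.

Because Theorem 1(a) compares schedules agent by agent, it does not depend on linear damages. The schedules $T^\lambda$ dominate all others for any increasing damage function of total harm. Moreover, laissez-faire welfare is known, so the optimal policy is at least as good as laissez faire under the true selection.

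## 4 Extensions

This section extends Theorem 1 in two directions. The proofs are in Appendix A.5.

### 4.1 Positive Externalities

Let $m$ now measure an external benefit. As in Kang (2026), consumption is restricted to $[0,A]$.

**Proposition 1.** *Suppose that $I=[\underline x,\overline x]\subset(0,A)$ and that Assumption 1 holds on $(0,A)$ with a proportional reference family. If the regulator knows $F$ and the total external benefit under laissez faire, then, for some $\lambda\in[1,A/\overline x]$, it is optimal to subsidize the first $\lambda\overline x$ units at the uniform rate $-\varphi'(\lambda)$.*

The subsidy raises everyone's consumption by at least the factor $\lambda$, so no quantity floor is needed.

### 4.2 Several Goods

Suppose that there are finitely many goods. Surplus is $\sum_jv_j(q_j,\theta_j)$, harm is $\sum_jm_j(\theta)q_j$, and the tax may be any function of the bundle. The regulator knows the joint distribution $F$ and the total laissez-faire harm from each good.

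**Proposition 2.** *Suppose that each good satisfies Assumption 1. Suppose also that, for almost every $\theta$, replacing any one $\theta_j$ by any reference type for good $j$ gives a point in the support of $F$. Then it is optimal to regulate each good separately as in Theorem 1.*

Thus the regulator gains nothing from bundling, even if she knows that preferences are strongly correlated across goods.

## 5 Conclusion

Unknown selection does not by itself favor quantity controls. The choice of instrument depends on what the regulator has measured. A mean per person supports a limit per person. A market total supports a uniform tax, provided that the least responsive agents come in all sizes and have proportional demands. Under that condition, the least-cost theorem survives arbitrary heterogeneity in harm as a statement about guaranteed reductions.

Several questions remain open. I have not characterized the optimum without a reference family or when lotteries are allowed. Theorem 3 does not cover noisy observations, or a regulator who combines several observations with knowledge of the distribution of sizes.

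## Appendix A: Omitted Proofs

### A.1 Proof of Lemma 1

Fix $\theta$, and write $v(\cdot)=v(\cdot,\theta)$ and $\hat x=x(\theta)$. Since $g(\hat x,\hat x)=v'(\hat x)=0$, Assumption 1(ii) gives

$$
v'(s)\le g(s,\hat x)\qquad\text{for }0<s\le\hat x.\tag{4}
$$

If $s>\inf y$ and $X(s)<\infty$, then $y(X(s))=s$. At such $s$, $\tau^y(s)>0$ if and only if $y(X(s))<X(s)$. By the definition of a target, $\tau^y$ therefore vanishes on an initial interval and is positive afterward.

**Part (a).** For $s\le y(\hat x)$, we have $0\le\tau^y(s)\le[g(s,\hat x)]_+$, which is integrable. So $T^y$ is finite and continuous on $[0,y(\hat x)]$.

For $y(\hat x)<s\le\hat x$, we have $X(s)>\hat x$, so (4) gives $\tau^y(s)>v'(s)$. For $s>\hat x$, we have $\tau^y(s)\ge0>v'(s)$. The agent's payoff thus falls beyond $\min\{\hat x,y(\hat x)\}$, and a largest maximizer exists at or below that point. It is upper semicontinuous in $\theta$ by the maximum theorem, and hence measurable.

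**Part (b).** Let $T$ implement $q$. Let $\mathcal C\subset\mathbb R^2$ be the closure of the menu $\{(q(\theta'),T(q(\theta'))):\theta'\in\Theta\}$. Each type's choice remains optimal in $\mathcal C$.

*Step 1: each reference type $x$ has an optimal choice in $\mathcal C$ with quantity $r(x)\le y(x)$.*

This type lies in the support of $F$, so it is the limit of types $\theta_n$ with $q(\theta_n)\le y(x(\theta_n))$. Their quantities are bounded. The two incentive constraints between $\theta_n$ and any fixed type then bound their payments. Along a subsequence, their choices converge to a point of $\mathcal C$ with quantity at most $y(x)$. Passing to the limit in their incentive constraints shows that this point is optimal for the reference type.

Let $U(x)$ be the payoff of that type. From now on, let $\theta$ satisfy $z:=q(\theta)\le y(\hat x)$, and let $U_\theta$ be its payoff. The remaining steps use only that $\theta$ and the reference types choose from a common menu and meet the target.

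If $y(\hat x)\ge\hat x$, then $\tau^y=0$ on $(0,\hat x)$. So $q^y(\theta)=\hat x$, and the claim is immediate. Assume therefore that $y(\hat x)<\hat x$.

*Step 2: whenever $\inf y<\ell<z$,*

$$
v(z)-v(\ell)\ge\int_\ell^z g(s,X(s))\,ds.\tag{5}
$$

Let $b=X(z)$. Let $a$ be the smallest size in $[X(\ell),\hat x]$ with $g(\ell,a)\ge v'(\ell)$, which exists by (4).

If $a>b$, then $g(\ell,b)<v'(\ell)$. Assumption 1 gives $v'(s)>g(s,b)\ge g(s,X(s))$ on $[\ell,z]$, and (5) follows.

Suppose instead that $a\le b$. I first show that

$$
V(r(a),a)-v(r(a))\le V(\ell,a)-v(\ell).
$$

If $a>X(\ell)$, continuity gives $g(\ell,a)=v'(\ell)$, so $\ell$ maximizes $V(\cdot,a)-v$ by Assumption 1(ii). If $a=X(\ell)$, then $r(a)\le y(a)=\ell$, and $V(\cdot,a)-v$ is nondecreasing on $[0,\ell]$. The inequality holds in both cases.

Type $\theta$ could take the option of reference type $a$, and reference type $b$ could take the option of $\theta$. Hence

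$$
U(a)-U_\theta\le V(\ell,a)-v(\ell),\qquad U(b)-U_\theta\ge V(z,b)-v(z).\tag{6}
$$

Now take a partition $a=a_0\le\dots\le a_n=b$. Reference type $a_{k-1}$ could take the option of $a_k$, so

$$
U(a_k)-U(a_{k-1})\le V(r(a_k),a_k)-V(r(a_k),a_{k-1})\le\int_0^{y(a_k)}[g(s,a_k)-g(s,a_{k-1})]\,ds.
$$

Here $y(a_k)\le z$, and $s\le y(a_k)$ if and only if $a_k\ge X(s)$. After summing over $k$, the integrand at $s\in(0,z)$ therefore telescopes to $g(s,b)-g(s,a')$, where $a'$ is within one mesh width of $\max\{a,X(s)\}$. This lies between zero and the integrable function $g(s,b)-g(s,a)$. Letting the mesh vanish gives

$$
U(b)-U(a)\le V(z,b)-\int_0^z g(s,\max\{a,X(s)\})\,ds.\tag{7}
$$

For $s\le\ell$, we have $X(s)\le a$, so that part of the integral equals $V(\ell,a)$. Combining (6) and (7),

$$
v(z)-v(\ell)\ge\int_\ell^z g(s,\max\{a,X(s)\})\,ds,
$$

which implies (5).

*Step 3.* By (5), $v(z)-T^y(z)\ge v(\ell)-T^y(\ell)$ for every $\ell<z$ with $\tau^y(\ell)>0$. On the part of $[0,z]$ where $\tau^y$ vanishes, the payoff is increasing. By continuity, the inequality holds for all $\ell<z$. Hence $z\le q^y(\theta)\le\hat x$. Since $v$ is strictly increasing on $[0,\hat x]$, part (b) follows.

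**Part (c).** Consider triples $(z,\alpha,\lambda)$ with $0\le z\le\alpha+\lambda\hat x$. Along a convergent sequence of such triples, $\tau^y(s)\mathbf 1_{s<z}$ converges for almost every $s$ and is dominated by $[g(s,\hat x)]_+$. So $T^y(z)$ is jointly continuous.

By the maximum theorem, $q^y(\theta)$ is upper semicontinuous in $(\alpha,\lambda)$. So is $v(q^y(\theta))$, which lies in $[0,v(\hat x)]$. Fatou's lemma gives the claim. ∎

### A.2 The Thresholds in Theorem 2

**Finiteness of $\overline\mu$.** Fix $\lambda\in(0,1]$. Let $z$ and $z_0$ be the choices of $\theta$ under the envelope schedules of $\alpha+\lambda x$ and $\lambda x$. I claim that $z\le z_0+K\alpha$.

We may assume that $z>\max\{\alpha,z_0\}$. Let $\tau=v_q(z,\theta)$, so that $0\le\tau<\varphi'(\lambda)$. Optimality of $z$ gives $d(\tau)\le\lambda z/(z-\alpha)$. Bounded responsiveness gives $z/d(\tau)^K\le z_0/\lambda^K$. Hence

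$$
z_0\ge z(1-\alpha/z)^K\ge z-K\alpha.
$$

Since $z_0$ is optimal at the uniform tax $\varphi'(\lambda)$, it follows that $S(\alpha,\lambda)\le S(0,\lambda)+K\alpha\varphi'(\lambda)$.

As $S(0,0)=0<W^\tau$, Lemma 1(c) provides $\eta\in(0,1)$ such that $S<W^\tau$ on $[0,\eta]^2$. The first ratio in (3) is negative there. It is at most $S_0/\eta$ if $\alpha>\eta$, and at most $K\varphi'(\eta)$ if $\lambda>\eta$. So $\overline\mu<\infty$.

**The bound on $\overline E$.** The first-order condition for $\alpha^*>0$ is $\mathbb E[m^*]=\mu$. By concavity,

$$
v(z,\theta)\le v(\min\{x(\theta),\alpha^*\},\theta)+m^*(\theta)(z-\alpha^*)\qquad\text{for all }z\ge0.
$$

Apply this to $z=q^y(\theta)\le\alpha+\lambda x(\theta)$ and take expectations:

$$
S(\alpha,\lambda)-\alpha\mu\le W^c+\lambda\mathbb E[m^*x].
$$

Hence $\overline E\le\mathbb E[m^*x]$.

**Part (d).** Under an envelope schedule, reference type $x$ chooses $\min\{x,y(x)\}$. At $\alpha=\alpha^*$, the second ratio in (3) therefore tends to $\mathbb E[m^*x]$ as $\lambda\downarrow0$, by concavity and monotone convergence. So $\overline E=\mathbb E[m^*x]$.

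Also, $S(0,\lambda)=Q_0\varphi(\lambda)$. Since $W^\tau>0$, the best tax has $\lambda^*\in(0,1)$ and $\varphi'(\lambda^*)=E_0/Q_0$. The tangent inequality for surplus at $\lambda^*x$ gives

$$
S(\alpha,\lambda)-\lambda E_0\le W^\tau+\alpha E_0/Q_0.
$$

At $\lambda=\lambda^*$, the first ratio in (3) tends to $E_0/Q_0$ as $\alpha\downarrow0$, by bounded convergence. So $\overline\mu=E_0/Q_0$. ∎

### A.3 Proof of Lemma 2

By Rolle's theorem, a nontrivial linear combination of $n$ distinct exponentials has at most $n-1$ real zeros, counted with multiplicity.

Fix a finite $\hat\sigma>\sigma_t$. Let $\mathcal K\subset\mathbb R^{t+2}$ be the cone of vectors $(h_P(\sigma_0),\dots,h_P(\sigma_t),h_P(\hat\sigma))$, as $P$ ranges over finite nonnegative measures on $[1,K]$. If $P$ gives a boundary point, a supporting hyperplane yields a nontrivial nonnegative combination of $t+2$ exponentials that vanishes on the support of $P$. Its interior zeros are at least double. So the support consists of $i$ interior points and $e$ endpoints, with $2i+e\le t+1$.

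The measures that match the observations have mass $E_0$ and form a weakly compact set. Let $P_t$ maximize $h_P(\hat\sigma)$ over this set. It gives a boundary point of $\mathcal K$, so its support has the form just described.

**Property (ii).** The number of *sign changes* of a signed measure is the largest $n$ for which there are ordered Borel sets $A_0<\dots<A_n$ whose measures strictly alternate in sign.

Let $P\ne P_t$ match the observations, and let $\nu=P_t-P$. Any set of positive $\nu$-measure contains an atom of $P_t$. Hence $\nu$ has at most $2i+e\le t+1$ sign changes. Its Laplace transform $\Delta$ vanishes at each $\sigma_j$.

Put $N(\kappa)=\int_{[1,\kappa]}e^{-k\sigma_j}\,d\nu(k)$. Since $N(K)=0$, integration by parts gives

$$
\Delta(\sigma)=(\sigma-\sigma_j)\int_1^Ke^{-\kappa\sigma}\,e^{\kappa\sigma_j}N(\kappa)\,d\kappa.
$$

If $N$ strictly alternates in sign at $n+1$ points, then its increments strictly alternate over $n+2$ consecutive intervals, because it starts and ends at zero. The new measure $e^{\kappa\sigma_j}N(\kappa)\,d\kappa$ thus has at least one sign change fewer than $\nu$. It is nonzero, and its transform vanishes at the other observation points. Repeating this step for each $j$ gives

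$$
\Delta(\sigma)=\prod_{j=0}^t(\sigma-\sigma_j)\int_1^Ke^{-\kappa\sigma}\rho(\kappa)\,d\kappa,
$$

where $\rho$ is nonzero and has no sign change. Since $\Delta(\hat\sigma)\ge0$, we have $\rho\ge0$. Thus $\Delta>0$ on $(\sigma_t,\infty)$, and

$$
\frac{\Delta'(\sigma)}{\Delta(\sigma)}\ge\sum_{j=0}^t\frac1{\sigma-\sigma_j}-K\ge\frac1\sigma-K>0\qquad\text{for }\sigma_t<\sigma<1/K.
$$

**Property (i).** The last argument shows that the same $P_t$ maximizes $h_P(\hat\sigma)$ for every $\hat\sigma>\sigma_t$. It remains to approach its value with measures $P\ll G$ that match the observations.

Because $G$ has full support, the vectors of measures $P\ll G$ form a dense convex subset of $\mathcal K$. This subset therefore contains the interior of $\mathcal K$. The vector of $P^\circ$ is interior, since its support is infinite. So is the vector of $(1-\eta)P_t+\eta P^\circ$ for each $\eta\in(0,1)$. Letting $\eta\downarrow0$ gives the claim. The cases $\sigma=\sigma_t$ and $\sigma=\infty$ are immediate. ∎

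### A.4 Proof of Theorem 3(a)

Fix a schedule $T$ and an allocation that it implements. Because agents have optimal choices, $T$ is bounded below on bounded sets. Let $\pi=\liminf_{z\to\infty}T(z)/z$. For every finite $\pi'<\pi$, there is then a constant $C$ such that

$$
T(z)\ge\pi'z-C\qquad\text{for all }z.\tag{8}
$$

Let $\sigma$ be the index of the uniform tax $\max\{\pi,0\}$. I construct sizes $x_n(\kappa)$, tending to infinity uniformly in $\kappa$, whose choices per unit of size $r_n(\kappa)$ satisfy

$$
\liminf_n r_n(\kappa)\ge e^{-\kappa\sigma},\qquad\limsup_n\varphi_\kappa(r_n(\kappa))\le\varphi_\kappa(e^{-\kappa\sigma}).\tag{9}
$$

*Case 1: $0\le\pi<\varphi'(0+)$.* Choose $z_n\to\infty$ with $T(z_n)/z_n\to\pi$. Let $r^*=e^{-\kappa\sigma}$ and $x_n=z_n/r^*$. The agent can choose $z_n$, so (8) gives

$$
\liminf_n[\varphi_\kappa(r_n)-\pi'r_n]\ge\varphi_\kappa(r^*)-\pi r^*\qquad\text{for all }\pi'<\pi.
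$$

For $\pi'$ near $\pi$, the function $\varphi_\kappa(r)-\pi'r$ tends to $-\infty$ as $r\to\infty$, so $r_n$ is bounded. Letting $\pi'\uparrow\pi$ shows that every limit point maximizes $\varphi_\kappa(r)-\pi r$. By strict concavity, $r_n\to r^*$.

*Case 2: $\pi\ge\varphi'(0+)$.* Here $\sigma=\infty$. Let $x_n=n$. Comparison with any fixed quantity that has a finite tax gives $\liminf_n[\varphi_\kappa(r_n)-\pi'r_n]\ge0$ for all finite $\pi'<\pi$. As before, $r_n$ is bounded. Since $\varphi_\kappa(r)<\varphi'(0+)r$ for $r>0$, it follows that $r_n\to0$.

*Case 3: $\pi<0$.* Here $\sigma=0$, and the second part of (9) is automatic. Choose $z_n\in[0,n]$ with $T(z_n)\le\inf_{[0,n]}T+1$. As $T$ is unbounded below, $z_n\to\infty$. Let $x_n=z_n$. If $r_n<1$, optimality gives $\varphi_\kappa(1)-\varphi_\kappa(r_n)\le1/x_n$. Hence $\liminf_n r_n\ge1$.

Now take any $P\ll G$ that matches the observations. Consider the population in which agents with parameter $\kappa$ have size $x_n(\kappa)$, mass $dG(\kappa)/x_n(\kappa)$, and marginal harm $dP/dG$. For large $n$, its mass is at most one, and it is consistent with everything the regulator knows. Its welfare under $T$ is

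$$
\int\varphi_\kappa(r_n)\,dG-\int r_n\,dP.
$$

Since $\varphi_\kappa\le\varphi(1)$ and $r_n\ge0$, Fatou's lemma and (9) bound the limit superior by $B(\sigma)-h_P(\sigma)$. Taking the infimum over $P$ proves the claim. ∎

### A.5 Proofs of Propositions 1 and 2

**Proposition 1.** As in (1), the worst-case benefit of $q$ is $\lambda E_0$, where $\lambda=\operatorname{ess\,inf}q/x\le A/\overline x$. If $\lambda<1$, laissez faire is better.

Otherwise, reflect quantities and sizes by $\tilde q=A-q$ and $\tilde x=A-x$, and normalize surplus to zero at $\tilde q=0$. Assumption 1 is preserved. The constraint $q\ge\lambda x$ becomes the affine target $\tilde q\le A-\lambda(A-\tilde x)$. The proof of Lemma 1 applies unchanged on $[0,A]$, so an envelope schedule is optimal for some $\lambda\in[1,A/\overline x]$.

In the original units, this schedule prohibits quantities below $\lambda\underline x$, subsidizes units in $[\lambda\underline x,\lambda\overline x]$ at the rate $-\varphi'(\lambda)$, and leaves later units unsubsidized. For $0<s<\lambda x(\theta)$, we have $v_q(s,\theta)>\varphi'(\lambda)$. This is clear if $s<x(\theta)$, and otherwise follows from $v_q(s,\theta)\ge\varphi'(s/x(\theta))$. The prohibition can therefore be replaced by the same subsidy. ∎

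**Proposition 2.** The functions $m_j$ are constrained separately. By (1), worst-case harm is $\sum_j\lambda_jE_{0j}$, where $E_{0j}$ is the known total for good $j$ and $\lambda_j=\operatorname{ess\,sup}q_j/x_j$. We may assume that each $\lambda_j$ is finite.

Fix a good $j$ and a type $\theta$ that satisfies these bounds and the support condition. Replace $\theta_j$ by the reference type of size $x$. Step 1 of Appendix A.1 applies to bundles. It gives this modified type an optimal choice in the closure of the menu with $q_j\le\lambda_jx$.

With $\theta_{-j}$ fixed, a bundle and its tax are equivalent to the quantity $q_j$ and the payment $T-\sum_{i\ne j}v_i(q_i,\theta_i)$. So $\theta_j$ and all reference types for good $j$ choose from a common menu. If $\lambda_j<1$, Steps 2 and 3 show that the surplus from good $j$ is no greater than under its envelope schedule. If $\lambda_j\ge1$, it is no greater than under laissez faire.

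Summing over goods, separate schedules with parameters $\min\{\lambda_j,1\}$ give at least as much surplus and no more worst-case harm. Theorem 1(b) supplies the optimal parameter for each good. ∎
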